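\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Sharp Step-Size Threshold for Logistic Fictitious Play\\ in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

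\begin{abstract}
In a zero-sum game with condition number $\kappa$, deterministic logistic fictitious play converges linearly for every constant step-size $\alpha\le 1/(2\kappa)$. We show that the actual process, in which actions are sampled, has a different critical step-size, of order $1/\kappa^2$. If $\alpha\kappa^2$ is small, then play forgets its initial condition in $O(\alpha^{-1}\ln(1/\alpha))$ rounds, whatever the number of actions. If $\alpha\kappa^2$ is large, then this can take $\exp(c\min\{\alpha\kappa^2,\alpha^{-1/5}\})$ rounds, even when the deterministic process contracts to its unique equilibrium from every starting point. The cause is that sampling noise can sustain either of two competing oscillations. The same construction gives exponentially slow mixing of logit dynamics in zero-sum games between two finite populations.
\end{abstract}

\section{Introduction}\label{sec:intro}

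Given a payoff matrix $A\in\R^{m\times n}$ and a parameter $\eta>0$, consider the zero-sum game in which player I chooses $a\in[n]$, player II chooses $b\in[m]$, and I pays $A_{ba}$ to II. The logit responses to beliefs $y\in\Delta_m$ and $x\in\Delta_n$ are the distributions
\begin{equation}
\mathsf P_{\mathsf x}(y)_a\propto\exp(-(A^\top y)_a/\eta)\quad\mbox{and}\quad \mathsf P_{\mathsf y}(x)_b\propto\exp((Ax)_b/\eta).
\end{equation}
They have a unique joint fixed point $z^*=(x^*,y^*)$, the logit equilibrium. Following Zhao and Zhu~\cite{ZZ}, we call $\max_{a,b}A_{ba}^2/\eta^2$ the \emph{condition number} of the game. Throughout, $\kappa\ge1$ denotes an upper bound on it.

Logistic fictitious play (LFP), due to Fudenberg and Kreps~\cite{FK}, is shown in Algorithm~\ref{algo:LFP} with a constant step-size $\alpha$. This is the standard model of players who discount old observations~\cite{CF,BHH}. Written in terms of the responses, it is also entropy-regularized multiplicative weights with sampled opponents. Replacing the sampled actions by their expectations gives the deterministic version, D-LFP.

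\begin{algorithm}[t]
\caption{LFP with a constant step-size}\label{algo:LFP}
\begin{algorithmic}
\State {\bf Input}: Initial beliefs $z^0=(x^0,y^0)\in\Delta_n\times\Delta_m$ and step-size $\alpha\in(0,1)$.
\State {\bf At iteration $t\in\{0,1,\ldots\}$}:
\State \quad 1. Sample $a_{t+1}\sim\mathsf P_{\mathsf x}(y^t)$ and $b_{t+1}\sim\mathsf P_{\mathsf y}(x^t)$ independently.
\State \quad 2. Update $x^{t+1}:=(1-\alpha)x^t+\alpha e_{a_{t+1}}$ and $y^{t+1}:=(1-\alpha)y^t+\alpha e_{b_{t+1}}$.
\end{algorithmic}
\end{algorithm}

With a constant step-size the beliefs keep fluctuating, so it is the \emph{law} of play that can converge. Let $\mathbb Q_z^t$ be the law of the whole sequence $(a_s,b_s)_{s>t}$ when $z^0=z$, and define
\begin{equation}
d(t):={\sup}_{z,\tilde z}\,\norm{\mathbb Q^t_z-\mathbb Q^t_{\tilde z}}_{\rm TV}\quad\mbox{and}\quad \tmix:=\min\{t:d(t)\le1/4\}.
\end{equation}
The function $d$ is non-increasing. The mixing time $\tmix$ measures how long the initial beliefs leave a detectable trace in future play, and it is the subject of this work.

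\subsection{Review of Convergence Guarantees for LFP}

For suitably vanishing step-sizes, Hofbauer and Sandholm~\cite{HS} proved that LFP converges to $z^*$ almost surely. Their proof rests on a global Lyapunov function for the mean dynamics (see also~\cite{HH}). Zhao and Zhu~\cite{ZZ} identified D-LFP with a generalized Frank-Wolfe method, and showed that each of its iterations multiplies the regularized duality gap by at most
\begin{equation}
1-\alpha+\alpha^2\kappa. \label{eq:ZZ}
\end{equation}
Thus D-LFP contracts globally, with factor $1-\alpha/2$, whenever $\alpha\le1/(2\kappa)$. They then treated LFP as a noisy version of D-LFP to study its local rate with step-sizes $2/(t+2)$. Related Lyapunov arguments give gap bounds for payoff-based variants~\cite{Chen}. Such bounds place the process near $z^*$, but they do not say whether its law has converged. The classical theory of learning models~\cite{Norman} gives $d(t)\to0$ for each fixed game and step-size, without a polynomial bound in $1/\alpha$ and $\kappa$.

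Mixing times are better understood for the closely related logit dynamics~\cite{Blume} when it is reversible. In potential games it can mix exponentially slowly, because of competing equilibria~\cite{Auletta}. In contrast, a strong stabilizing mean-field interaction is harmless almost until a single revision changes payoffs by order one~\cite{MS}. For zero-sum and monotone games, Wang and Chizat~\cite{WC} study local convergence of a noisy dynamics, but in the infinite-population limit. Galla~\cite{Galla} observed that sampling excites oscillations in learning. These are described by a linear approximation and have the order of the sampling error. We know of no earlier example in which LFP mixes slowly in a zero-sum game while D-LFP contracts.

\subsection{Main Contributions}

A zero-sum game has no competing logit equilibria, so~\eqref{eq:ZZ} suggests that LFP mixes in about $1/\alpha$ rounds whenever $\alpha\le1/(2\kappa)$. We show that this is false, and we find the correct threshold. For absolute constants $c,C>0$:
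\begin{enumerate}
\item[i)] If $\alpha\kappa^2\le c$, then $\tmix\le C\alpha^{-1}\ln(1/\alpha)$ in every game, independently of $m$ and $n$ (Theorem~\ref{thm:fast}).
\item[ii)] For each integer $M$ with $C\le M\le c\min\{\alpha\kappa^2,\alpha^{-1/5}\}$, there is a game with $O(M)$ actions in which $\tmix\ge\alpha^{-1}e^{cM}$ (Theorem~\ref{thm:slow}).
\end{enumerate}
Hence the worst-case mixing time is polynomial in $\kappa$ at $\alpha=c/\kappa^2$, and already super-polynomial at $\alpha=(\ln\kappa)^2/\kappa^2$. At the step-size $1/(2\kappa)$, which minimizes~\eqref{eq:ZZ}, it is at least $\exp(c\kappa^{1/5})$ for large $\kappa$. Section~\ref{sec:pop} carries the lower bound over to logit dynamics in finite populations.

The lower bound is the main result. Near $z^*$, LFP is a family of damped oscillators, which the curvature of the logit response couples in triples. Sampling noise feeds the fast oscillators more than the slow ones, and this imbalance can power a coherent oscillation. We construct a game in which the averaged dynamics are exactly those of two lasers that suppress each other. Whichever laser is on initially stays on for exponentially long.

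Several ideas are borrowed. The view of a maser as a heat engine is from~\cite{SS}, the laser equations are the classical Maxwell-Bloch equations~\cite{Haken}, and coupling laser modes through their sum frequency appears in~\cite{Baer}. Noise-induced periodicity in mean-field systems goes back to~\cite{Scheutzow}. We also use perturbed test functions~\cite{Kushner}, an exponential drift argument~\cite{Hajek}, and, for the upper bound, a change of measure in the spirit of asymptotic coupling~\cite{Hairer}.

\medskip
\noindent{\bf Notations.} We write $\Delta_n$ for the probability simplex, $e_a$ for a coordinate vector, and $\norm{\cdot}$ for the Euclidean or operator norm. Complex vector spaces are regarded as real Euclidean spaces. We write $\E_t$ for the expectation given the past up to time $t$. All constants in $O(\cdot)$ are absolute, as are $c$ and $C$, which may change between lines.

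\section{Preliminaries}\label{sec:prelim}

Let $K:=\sqrt\kappa$. We split vectors in $\R^{n+m}$ into two blocks, one for each player, and define
\[
S:=\frac1\eta\begin{pmatrix}0&-A^\top\\ A&0\end{pmatrix},\qquad F(u):=\ln\sum_{k\le n}e^{u_k}+\ln\sum_{k>n}e^{u_k},\qquad p(z):=\nabla F(Sz).
\]
Then $p(z)$ is the pair of logit responses, and $p(z^*)=z^*$. With $p^t:=p(z^t)$ and $\hat z^{t}:=(e_{a_t},e_{b_t})$, LFP reads $z^{t+1}=(1-\alpha)z^t+\alpha\hat z^{t+1}$, where $\E_t\hat z^{t+1}=p^t$. The matrix $S$ is skew-symmetric, $\norm{Sh}_\infty\le K\norm h_1$ for all $h$, and $\norm{S(z-\tilde z)}_\infty\le2K$ for all beliefs $z,\tilde z$.

Let $\ell_k(z):=\ln(p_k(z)/z_k^*)$. On each block, $\ell(z)$ equals $v:=S(z-z^*)$ minus the constant $\ln\sum_k z_k^*e^{v_k}$, with the sum taken over that block. Hence $\norm{\ell(z)}_\infty\le4K$. We use the relative entropy, a standard Lyapunov function for regularized games (see e.g.,~\cite{Cen}):
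\begin{equation}
V(z):=F(Sz)-F(Sz^*)-\ip{z^*}{v}=\KL(z^*\Vert p(z))=\textstyle\sum_kz_k^*(e^{\ell_k}-1-\ell_k). \label{eq:V}
\end{equation}
Here $\KL$ is summed over both blocks. We have $V\le8K$, and Pinsker's inequality gives $\norm{p(z)-z^*}_1\le2\sqrt{V(z)}$. Write $V_t:=V(z^t)$ and $t_0:=\lceil2\alpha^{-1}\ln(1/\alpha)\rceil$.

\begin{lemma}\label{lem:V}
For all $z^0$ and all $t\ge t_0$, we have $\E\exp(V_t/(16\alpha\kappa))\le e$.
\end{lemma}
\begin{proof}
Apply $F(u+h)\le F(u)+\ip{\nabla F(u)}h+\norm h_\infty^2$ with $u=Sz^t$ and $h=\alpha S(\hat z^{t+1}-z^t)$. Skew-symmetry gives $\ip{p^t-z^*}{S(p^t-z^*)}=0$, and convexity gives $\ip{p^t-z^*}{S(z^t-z^*)}\ge V_t$. Therefore
\[
V_{t+1}\le(1-\alpha)V_t+\alpha\ip{p^t-z^*}{S(\hat z^{t+1}-p^t)}+4\alpha^2\kappa.
\]
The middle term has conditional mean zero and absolute value at most $4\alpha K\sqrt{V_t}$. By Hoeffding's lemma, for $0\le\lambda\le1/(16\alpha\kappa)$,
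\[
\E_te^{\lambda V_{t+1}}\le\exp\big(\lambda(1-\alpha/2)V_t+4\lambda\alpha^2\kappa\big).
\]
Iterating gives $\E e^{\lambda V_t}\le\exp(\lambda(1-\alpha/2)^tV_0+8\lambda\alpha\kappa)$. Finally, $(1-\alpha/2)^tV_0\le8\alpha\kappa$ for $t\ge t_0$.
\end{proof}

\section{Fast Mixing Below the Threshold}\label{sec:fast}

To avoid any dependence on the number of actions, we bound $\ell(z)$ only outside a set of negligible equilibrium mass. Let $\varpi:=\alpha^2e^{-20K}$ and define
\[
H(z):=\min\big\{H\ge0:z^*(\{k:|\ell_k(z)|>H\})\le\varpi\big\},\qquad \chi(z)^2:=\textstyle\sum_kz_k^*(e^{|\ell_k(z)|}-1)^2.
\]
The following technical lemma is proved in Appendix~\ref{app:H}.

\begin{lemma}\label{lem:H}
If $\alpha\kappa^2\le c$, then $\E e^{6H(z^t)}\le C$ and $\E\chi(z^t)^2\le C\alpha\kappa$ for all $z^0$ and all $t\ge2t_0$.
\end{lemma}

Next, run two copies $z^t$ and $\tilde z^t$ of LFP. In each round, couple the two actions of each player maximally, and independently between the players. Let $\delta^t$ be the vector $S(z^t-\tilde z^t)$ after subtracting its $z^*$-mean on each block, and set
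\[
Y_t:=\textstyle\sum_kz^*_k(\delta^t_k)^2\le8\kappa\quad\mbox{and}\quad X_t:=\chi(z^t)+\chi(\tilde z^t).
\]

\begin{lemma}\label{lem:Y}
We have $\E_tY_{t+1}\le(1-\alpha)Y_t+C\alpha K(X_t+X_t^2)Y_t+C\alpha^2\kappa(1+X_t)^2\sqrt{Y_t}$.
\end{lemma}
\begin{proof}
We drop the index $t$ and mark the second copy with tildes. On each block, $\ell-\tilde\ell=\delta-\gamma$ for a constant $\gamma$. By convexity of log-sum-exp, $\gamma$ lies between $\ip{\tilde p-z^*}{\delta}$ and $\ip{p-z^*}{\delta}$, both taken over that block. Thus $|\gamma|\le X\sqrt Y$ by Cauchy-Schwarz. The mean value theorem gives
\[
p_k-\tilde p_k=z_k^*(1+\vartheta_k)(\delta_k-\gamma),\quad\mbox{where}\quad \textstyle\sum_kz_k^*\vartheta_k^2\le X^2.
\]
With $g_k:=z_k^*\delta_k$, it follows that
\[
p-\tilde p=g+R,\qquad\norm g_1\le\sqrt{2Y},\qquad\norm R_1\le C(X+X^2)\sqrt Y.
\]
The two copies sample different actions with probability at most $\norm{p-\tilde p}_1/2$. Expanding the square in $Y_{t+1}$, we obtain
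\[
\E_tY_{t+1}\le(1-\alpha)^2Y+2\alpha(1-\alpha)\ip g{S(g+R)}+4\alpha^2\kappa\norm{p-\tilde p}_1.
\]
The claim follows from $\ip g{Sg}=0$ and $|\ip g{SR}|\le K\norm g_1\norm R_1$.
\end{proof}

Because of its last term, Lemma~\ref{lem:Y} does not drive $Y_t$ to zero. It does bring $Y_t$ well below $\alpha$, and this suffices for a change of measure.

\begin{theorem}[Fast mixing]\label{thm:fast}
There are absolute constants $c,C>0$ such that if $\alpha\kappa^2\le c$, then in every game with condition number at most $\kappa$,
\[
\tmix\le C\alpha^{-1}\ln(1/\alpha).
\]
\end{theorem}
\begin{proof}
Fix two initial beliefs, and let $\epsilon\in(0,1)$ be a constant to be chosen. By Lemmas~\ref{lem:H} and~\ref{lem:Y}, the concavity of the logarithm, and $\sqrt Y/(Y+\epsilon\alpha)\le(\epsilon\alpha)^{-1/2}$, we have for $t\ge2t_0$,
\[
\E\ln(Y_{t+1}+\epsilon\alpha)-\E\ln(Y_t+\epsilon\alpha)\le-\alpha\,\E\frac{Y_t}{Y_t+\epsilon\alpha}+C\alpha\sqrt{\alpha\kappa^2/\epsilon}.
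\]
Summing over $T$ rounds, we find a deterministic $t\in[2t_0,2t_0+T)$ such that
\begin{equation}
\Pr(Y_t>\epsilon\alpha)\le\frac{2\ln(1+8\kappa/(\epsilon\alpha))}{\alpha T}+C\sqrt{\alpha\kappa^2/\epsilon}. \label{eq:close}
\end{equation}
For a constant $H_0\ge1$, let $\mathcal E$ be the event that $Y_t\le\epsilon\alpha$ and $H(z^t),H(\tilde z^t)\le H_0$.

Now condition on $(z^t,\tilde z^t)$, write $\delta:=\delta^t$, and compare the laws $\mathbb Q^0_{z^t}$ and $\mathbb Q^0_{\tilde z^t}$ of all future actions. After any $s$ common pairs of actions, the payoff vectors of the two copies differ by $\lambda_s\delta$ up to blockwise constants, where $\lambda_s:=(1-\alpha)^s$. On a block where the first copy responds with $q$, the relative entropy between the two responses is
\[
\textstyle\ln\sum_kq_ke^{-\lambda_s\delta_k}+\lambda_s\sum_kq_k\delta_k\le\sum_kq_k(e^{-\lambda_s\delta_k}-1+\lambda_s\delta_k)\le\lambda_s^2\sum_kq_k\delta_k^2e^{|\delta_k|}.
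\]
The chain rule therefore gives
\begin{equation}
\KL\big(\mathbb Q^0_{z^t}\Vert\mathbb Q^0_{\tilde z^t}\big)\le\textstyle\sum_{s\ge0}\lambda_s^2\;\E_t\sum_kp_k^{t+s}\delta_k^2e^{|\delta_k|}. \label{eq:chain}
\end{equation}
We always have $|\delta_k|\le4K$ and $p_k^{t+s}\le e^{4K}z_k^*$. Recall also that $\delta$ is the centered version of $\ell(z^t)-\ell(\tilde z^t)$. Hence on $\mathcal E$, outside a set of $z^*$-mass at most $3\varpi$, we have $|\delta_k|\le4H_0+1$ and $p_k^{t+s}\le e^{H(z^{t+s})}z_k^*$. So on $\mathcal E$ the sum over $k$ in~\eqref{eq:chain} is at most
\[
e^{H(z^{t+s})+4H_0+1}\epsilon\alpha+48\varpi K^2e^{8K}\le e^{H(z^{t+s})+4H_0+1}\epsilon\alpha+\alpha^2.
\]
Using $\sum_s\lambda_s^2\le1/\alpha$, Lemma~\ref{lem:H} and Pinsker's inequality, we conclude that
\[
\norm{\mathbb Q^t_{z^0}-\mathbb Q^t_{\tilde z^0}}_{\rm TV}\le\E\norm{\mathbb Q^0_{z^t}-\mathbb Q^0_{\tilde z^t}}_{\rm TV}\le\Pr(Y_t>\epsilon\alpha)+Ce^{-6H_0}+C\sqrt{e^{4H_0}\epsilon+\alpha}.
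\]
Choose $H_0$ large, then $\epsilon$ small, and then $c$ small, noting that $\alpha\le c$ and $\kappa\le\alpha^{-1/2}$. By~\eqref{eq:close} with $T=\lceil C\alpha^{-1}\ln(1/\alpha)\rceil$, the right side is at most $1/4$. The left side is non-increasing in $t$, so $\tmix\le2t_0+T$.
\end{proof}

\section{Slow Mixing Above the Threshold}\label{sec:slow}

Fix an integer $M$ with $C\le M\le c\min\{\alpha\kappa^2,\alpha^{-1/5}\}$, and define
\begin{equation}
\Omega:=\big(32/(\alpha M)\big)^{1/4}\quad\mbox{and}\quad\varepsilon:=M/\Omega+1/M. \label{eq:Omega}
\end{equation}
Since $M/\Omega=(\alpha M^5/32)^{1/4}$, we can make $\varepsilon$ smaller than any given absolute constant by the choice of $c$ and $C$. Note that $\sqrt{\alpha M}=\sqrt{32}/\Omega^2$ and $M\sqrt\alpha=O(\varepsilon)$.

\subsection{Construction of the Game}

We use $4M+3$ \emph{modes}, labeled $1$, $2$, $3$, and $\lo(j,l)$, $\hi(j,l)$ for $j\in\{1,2\}$ and $l\in[M]$. Mode $k$ has frequency $\omega_k:=2$ if $k=3$ or $k=\hi(j,l)$, and $\omega_k:=1$ otherwise. Let $\omega:=\mathrm{diag}(\omega_k)$. The \emph{triads} $\tau$ and their weights $T_\tau$ are
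\[
\{1,2,3\}\ \mbox{ with weight }2,\qquad\{j,\lo(j,l),\hi(j,l)\}\ \mbox{ with weight }1.
\]
Every triad has frequencies $1,1,2$. Each action will have a feature vector in $\R^{4M+3}$ and a base probability.

For player I, keep $4M+3$ rows of the smallest Sylvester-Hadamard matrix that has that many. The features $\varphi(a)$ are the resulting columns and their negatives, and the base distribution $\mu$ is uniform.

Player II has four actions for each triad $\{k,k',k''\}$, listed in the order above. Their features are
\[
\psi=rs\,e_k+r's'\,e_{k'}+r''ss'\,e_{k''},\qquad s,s'\in\{-1,1\}.
\]
For $\{1,2,3\}$ we take $(r,r',r'')=(\sqrt6,\sqrt6,3)$, and each action has base probability $\nu_b=1/36$. For the other triads we take $(1,\sqrt{3M},\sqrt{3M})$ and $\nu_b=1/(12M)$. One last action has $\psi=0$ and $\nu_b=2/9$.

Under $\mu$ and $\nu$, both feature vectors have mean zero and covariance $I$, and their norms are always $O(\sqrt M)$. All third moments of $\varphi$ vanish. The moment $\E_\nu[\psi_k\psi_{k'}\psi_{k''}]$ equals $T_\tau$ if $\{k,k',k''\}$ is a triad $\tau$, and vanishes otherwise. We define
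\begin{equation}
A_{ba}:=\eta\big(\Omega\ip{\psi(b)}{\omega\varphi(a)}+\ln\nu_b-\ln\mu_a\big). \label{eq:game}
\end{equation}
Each player has at most $16M+12$ actions. As $\psi(b)$ has at most three nonzero entries, the condition number is $O(\Omega^2M)=O(\sqrt{M/\alpha})$. This is at most $\kappa$ because $M\le c\alpha\kappa^2$.

\subsection{Relating LFP to the Laser Equations}

Given beliefs $(x,y)$, let $\xi:=\sum_ax_a\varphi(a)$ and $\zeta:=\sum_by_b\psi(b)$. The responses are
\begin{equation}
\mathsf P_{\mathsf x}(y)_a\propto\mu_ae^{\ip{\theta}{\varphi(a)}},\quad\mathsf P_{\mathsf y}(x)_b\propto\nu_be^{\ip{\theta'}{\psi(b)}},\quad\mbox{where}\quad\theta:=-\Omega\omega\zeta,\quad\theta':=\Omega\omega\xi. \label{eq:tilt}
\end{equation}
In particular $z^*=(\mu,\nu)$. We follow the complex vector
\begin{equation}
w:=(\alpha M)^{-1/2}\omega^{1/2}(\xi+\ii\zeta),\quad\mbox{and define}\quad G_k(w):=8\ii\sum_{\tau=\{k,k',k''\}}T_\tau\re w_{k'}\re w_{k''}, \label{eq:w}
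\end{equation}
where the sum is over the triads containing $k$. By Cauchy-Schwarz, $\norm{G(w)}\le C\norm w^2$.

\begin{lemma}\label{lem:step}
Suppose $w:=w^t$ satisfies $\norm w\le3$, and let $h:=w^{t+1}-w^t$. Then $\norm h\le C\sqrt\alpha$ and
\[
\E_th=\alpha\big(\ii\Omega\omega w-w+G(w)+O(\varepsilon)\big),\qquad\E_t[h\otimes h]=\frac\alpha M\big(\omega+O(\varepsilon)\big).
\]
In the last formula $h$ is a real vector, $\omega$ acts on real and imaginary parts alike, and the error is in operator norm.
\end{lemma}
\begin{proof}
We have $h=-\alpha w+\sqrt{\alpha/M}\,\omega^{1/2}(\varphi(a_{t+1})+\ii\psi(b_{t+1}))$, which gives the first claim. In~\eqref{eq:tilt}, $\norm\theta$ and $\norm{\theta'}$ are $O(\Omega\sqrt{\alpha M})=O(1/\Omega)$. A tilt of this size changes each probability by a factor $1+O(\sqrt M/\Omega)=1+O(\varepsilon)$. Under any such tilt the features therefore have second-moment matrix $I+O(\varepsilon)$. Since their norms are $O(\sqrt M)$, their fourth cumulants have operator norm $O(M)$. Taylor expansion of the gradient of the log-moment generating function gives
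\[
\E_t\varphi=\theta+O(M/\Omega^3),\qquad\E_t\psi=\theta'+\Big(\textstyle\sum_{\tau=\{k,k',k''\}}T_\tau\theta'_{k'}\theta'_{k''}\Big)_k+O(M/\Omega^3).
\]
The linear terms contribute $\alpha\ii\Omega\omega w$ to $\E_th$. The quadratic terms contribute $\alpha G(w)$, because $\theta'_k=\Omega\sqrt{\alpha M\omega_k}\re w_k$, $\omega_k\omega_{k'}\omega_{k''}=2$ and $\Omega^2\sqrt{2\alpha M}=8$. The remainders contribute $O(\sqrt{\alpha M}/\Omega^3)=O(\alpha M/\Omega)$. For the second moment, the two samples are independent with covariances $I+O(\varepsilon)$, and $\norm{\E_th}^2=O(\alpha^2\Omega^2)=O(\alpha/(M\Omega^2))$.
\end{proof}

The leading part of the drift generates the rotations $R_s:=e^{\ii s\omega}$. Averaging over them, put
\[
\bar G(w):=\frac1{2\pi}\int_0^{2\pi}R_{-s}G(R_sw)\,ds.
\]
A triad $\{k,k',k''\}$ with $\omega_{k''}=2$ contributes $2\ii T_\tau\bar w_{k'}w_{k''}$ to $\bar G_k$, $2\ii T_\tau\bar w_kw_{k''}$ to $\bar G_{k'}$, and $2\ii T_\tau w_kw_{k'}$ to $\bar G_{k''}$. Let $\nabla_k^2$ be the Laplacian in the complex coordinate $w_k$, and define the averaged generator
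\[
\mathcal Lf:=\ip{\nabla f}{-w+\bar G(w)}+\frac1{2M}\sum_k\omega_k\nabla_k^2f.
\]
Consider the observables $\sigma_k:=w_k$ for $k=1,2,3$, and for $j=1,2$,
\[
P_j:=\ii\sum_l\bar w_{\lo}w_{\hi},\qquad D_j:=\sum_l\big(|w_{\hi}|^2-|w_{\lo}|^2\big),\qquad E_j:=\sum_l\big(|w_{\hi}|^2+|w_{\lo}|^2\big),
\]
where $\lo=\lo(j,l)$ and $\hi=\hi(j,l)$. We have $\bar G_{\hi}=2\ii\sigma_jw_{\lo}$, $\bar G_{\lo}=2\ii\bar\sigma_jw_{\hi}$ and $\nabla_k^2|w_k|^2=4$. Applying $\mathcal L$ to the observables thus gives the right sides of the closed system
\begin{equation}\label{eq:laser}
\begin{aligned}
\dot\sigma_j&=-\sigma_j+2P_j+4\ii\bar\sigma_{3-j}\sigma_3,&\qquad\dot P_j&=-2P_j+2\sigma_jD_j,&\qquad\dot E_j&=6-2E_j,\\
\dot\sigma_3&=-\sigma_3+4\ii\sigma_1\sigma_2,&\dot D_j&=2-2D_j-8\re(\bar\sigma_jP_j),&&
\end{aligned}
\end{equation}
for $j=1,2$. This system does not depend on $M$, $\alpha$ or $\kappa$. Each triple $(\sigma_j,P_j,D_j)$ is a Maxwell-Bloch laser. Its pump, the constant $2$ in $\dot D_j$, comes entirely from sampling noise.

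The rotation $R_s$ multiplies $\sigma_1,\sigma_2,P_1,P_2$ by $e^{\ii s}$ and $\sigma_3$ by $e^{2\ii s}$, and it is a symmetry of~\eqref{eq:laser}. Where $\sigma_1\ne0$, we use it to make $\sigma_1$ real and positive. This leaves $13$ real \emph{reduced coordinates}, which obey a smooth autonomous equation.

\begin{lemma}\label{lem:stable}
The point
\begin{equation}
\sigma_1=\tfrac12,\quad P_1=\tfrac14,\quad D_1=\tfrac12,\quad\sigma_2=\sigma_3=P_2=0,\quad D_2=1,\quad E_1=E_2=3 \label{eq:fp}
\end{equation}
is an equilibrium of the reduced equation, and all eigenvalues of its Jacobian have negative real part.
\end{lemma}
\begin{proof}
Substitution in~\eqref{eq:laser} shows that it is an equilibrium. To first order, the phase of $\sigma_1$ moves with velocity $4\im P_1$, so the only effect of the reduction on the linearization is to add $-\im P_1$ to the equation for $\im P_1$. The Jacobian is block diagonal. It acts as $-3$ on $\im P_1$, and as $-2$ on $D_2$, $E_1$ and $E_2$. On $(\sigma_1,\re P_1,D_1)$ and on $(\sigma_2,P_2,\sigma_3)$ it is, respectively,
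\[
\begin{pmatrix}-1&2&0\\1&-2&1\\-2&-4&-2\end{pmatrix}\quad\mbox{and}\quad\begin{pmatrix}-1&2&2\ii\\2&-2&0\\2\ii&0&-1\end{pmatrix}.
\]
The characteristic polynomials are $(\lambda+2)(\lambda^2+3\lambda+4)$ and $(\lambda+3)(\lambda^2+\lambda+2)$.
\end{proof}

\subsection{Metastability Analysis of LFP}

By Lemma~\ref{lem:stable} and Lyapunov's theorem, there are absolute constants $c_0,\rho>0$ and a positive definite quadratic form $Q$ in the deviation from~\eqref{eq:fp} such that $\dot Q\le-c_0Q$ on $\{Q\le4\rho\}$. Let $U(w)$ be the value of $Q$ at the reduced coordinates of $w$, and let
\[
\mathcal T:=\{w:\sigma_1\ne0,\ U(w)\le4\rho\}.
\]
Decreasing $\rho$ if necessary, we have
\begin{equation}
3/8\le|\sigma_1|\le5/8,\qquad|\sigma_2|\le1/8,\qquad\norm w\le3\qquad\mbox{on }\mathcal T. \label{eq:trap}
\end{equation}
The observables are linear or quadratic forms of norm $O(1)$. Hence $U$ and its first four derivatives are $O(1)$ in operator norm on the rotation-invariant set $\mathcal D:=\{|\sigma_1|>1/4,\ \norm w<4\}$. In the chain rule for $\mathcal LU$, the terms containing products of gradients of observables are $O(1/M)$, and the remaining terms add up to $\dot Q$. Thus
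\begin{equation}
\mathcal LU\le-c_0U+C/M\qquad\mbox{on }\mathcal T. \label{eq:LU}
\end{equation}
We now transfer~\eqref{eq:LU} to LFP itself.

\begin{lemma}\label{lem:exit}
There is an absolute constant $c_1>0$ such that if $w^0\in\mathcal T$ and $U(w^0)\le\rho$, then
\[
\Pr(w^s\notin\mathcal T\mbox{ for some }s\le t)\le(1+C\alpha Mt)\,e^{-c_1\rho M},\qquad\forall\,t\ge0.
\]
\end{lemma}
\begin{proof}
Since $U$ is rotation-invariant, $\ip{\nabla U}{\ii\omega w}=0$, and the function $f:=\ip{\nabla U}{G-\bar G}$ has mean zero along every orbit of $R_s$. On $\mathcal D$, define
\[
U_1(w):=-\frac1{2\pi}\int_0^{2\pi}s\,f(R_sw)\,ds\quad\mbox{and}\quad\widetilde U:=U+U_1/\Omega.
\]
Integration by parts gives $\ip{\nabla U_1}{\ii\omega w}=-f$. The function $U_1$ and its first three derivatives are $O(1)$, so $|\widetilde U-U|\le\rho$ for small $\varepsilon$, and
\[
\ip{\nabla\widetilde U}{\ii\Omega\omega w-w+G}=\ip{\nabla U}{-w+\bar G}+O(1/\Omega).
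\]
Let $w^t\in\mathcal T$ and $Z:=\widetilde U(w^{t+1})-\widetilde U(w^t)$. The segment from $w^t$ to $w^{t+1}$ lies in $\mathcal D$. We expand $Z$ to second order, with remainder $O(\alpha^{3/2})$, and apply Lemma~\ref{lem:step}. As the dimension is $O(M)$, the matrix $\E_t[h\otimes h]$ has trace $O(\alpha)$, and its error term has trace norm $O(\alpha\varepsilon)$. Together with~\eqref{eq:LU}, this yields
\[
\E_tZ=\alpha\big(\mathcal LU(w^t)+O(\varepsilon)\big)\le\alpha\big(-c_0U(w^t)+C\varepsilon\big).
\]
Moreover $Z=\ip{\nabla\widetilde U(w^t)}h+O(\alpha)$, so $\E_tZ^2\le C\alpha/M$ and $|Z|\le C\sqrt\alpha\le1/M$.

Set $\lambda:=c_1M$ with $c_1\le1$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get
\[
\E_te^{\lambda Z}\le1+\alpha\lambda\big(-c_0U(w^t)+C\varepsilon+Cc_1\big)\le1+\alpha\lambda c_0\big(\rho-U(w^t)\big),
\]
once $c_1$ and $\varepsilon$ are small. So the conditional increment of $e^{\lambda\widetilde U}$ has mean at most zero when $\rho\le U(w^t)\le4\rho$, and at most $C\alpha Me^{2\lambda\rho}$ when $U(w^t)<\rho$. If $t_*$ is the exit time from $\mathcal T$, it follows that
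\[
\E\exp\big(\lambda\widetilde U(w^{\min\{t,t_*\}})\big)\le(1+C\alpha Mt)\,e^{2\lambda\rho}.
\]
Since $\widetilde U(w^{t_*})\ge3\rho$, Markov's inequality completes the proof.
\end{proof}

\begin{theorem}[Slow mixing]\label{thm:slow}
There are absolute constants $c,C>0$ with the following property. Let $\eta>0$, $\alpha\in(0,1)$ and $\kappa\ge1$, and let $M$ be an integer with
\begin{equation}
C\le M\le c\min\{\alpha\kappa^2,\alpha^{-1/5}\}. \label{eq:range}
\end{equation}
Then there is a zero-sum game with condition number at most $\kappa$, and at most $16M+12$ actions per player, in which $\tmix\ge\alpha^{-1}e^{cM}$.
\end{theorem}
\begin{proof}
Take the game~\eqref{eq:game}. We first find a vector $w^0$ whose observables are~\eqref{eq:fp}. For $j=1$, choose $w_{\hi},w_{\lo}\in\mathbb C^M$ with squared norms $7/4$ and $5/4$ and with $\sum_l\bar w_{\lo}w_{\hi}=-\ii/4$. For $j=2$, choose squared norms $2$ and $1$ and $\sum_l\bar w_{\lo}w_{\hi}=0$. Let $(\xi,\zeta)$ correspond to $w^0$ through~\eqref{eq:w}, and set
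\[
x_a^0:=\mu_a(1+\ip\xi{\varphi(a)}),\qquad y_b^0:=\nu_b(1+\ip\zeta{\psi(b)}).
\]
The inner products are $O(M\sqrt\alpha)=O(\varepsilon)$, so these are valid beliefs, and they realize $w^0$.

Let $t:=\lceil\alpha^{-1}e^{c_1\rho M/2}\rceil$ and $s:=\lceil4/\alpha\rceil$. By Lemma~\ref{lem:exit}, for large $M$ the process stays in $\mathcal T$ through time $t+s$ with probability at least $0.9$. The vector $\hat w:=w^{t+s}-(1-\alpha)^sw^t$ is a function of the actions in rounds $t+1,\ldots,t+s$ only. By~\eqref{eq:trap} and $(1-\alpha)^s\le e^{-4}$, we have $|\hat w_1|>|\hat w_2|$ with probability at least $0.9$.

Lemma~\ref{lem:step} and the system~\eqref{eq:laser} are symmetric in $j=1,2$. Exchanging the two lasers gives other initial beliefs from which $|\hat w_2|>|\hat w_1|$ with probability at least $0.9$. Therefore $d(t)\ge0.8$.
\end{proof}

Combining Theorems~\ref{thm:fast} and~\ref{thm:slow} identifies the critical exponent.

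\begin{corollary}
Let $\alpha=\kappa^{-\beta}$ for a fixed $\beta>0$, and let $\kappa$ be large. The largest mixing time among games with condition number at most $\kappa$ is at most $C\beta\kappa^\beta\ln\kappa$ if $\beta>2$, and at least $\exp(c\kappa^{\min\{2-\beta,\,\beta/5\}})$ if $\beta<2$.
\end{corollary}

\begin{remark}
In~\cite{ZZ} the initial beliefs are pure actions. Theorem~\ref{thm:slow} holds under this restriction if we give each player two more actions. Their features are the two initial values of $\xi$ (for player II, of $\zeta$), and their weights in~\eqref{eq:game} are $\alpha^2$. These actions are sampled with probability $O(\alpha^2)$, which leaves Lemma~\ref{lem:step} intact. They add only $O(\ln(1/\alpha))=O(\Omega)$ to the entries of $A/\eta$.
\end{remark}

\begin{remark}
There is no conflict with Lyapunov bounds such as Lemma~\ref{lem:V}, since both metastable regimes lie close to $z^*$. They are nevertheless far apart on the scale of the sampling error. The features $\varphi_1$ and $\psi_1$ are bounded by $\sqrt6$, so independent sampling from $z^*$ would make $\xi_1^2+\zeta_1^2$ of order $\alpha$. On $\mathcal T$ it is of order $\alpha M$. We do not know whether the exponent $M$ allowed by~\eqref{eq:range} is the best possible above the threshold.
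\end{remark}

\section{Application to Finite Populations}\label{sec:pop}

Suppose that each role in the game is filled by $N$ agents, each holding a pure action, and let $x$ and $y$ be the two empirical distributions. In the logit dynamics~\cite{Blume}, one of the $2N$ agents is chosen uniformly in each round, and she resamples her action from $\mathsf P_{\mathsf x}(y)$ or $\mathsf P_{\mathsf y}(x)$, according to her role. This is a finite Markov chain, and we consider its usual total-variation mixing time. Its expected motion is D-LFP with $\alpha:=1/(2N)$, which contracts as soon as $N\ge\kappa$.

\begin{theorem}
There are absolute constants $c,C>0$ such that for every integer $M$ with $C\le M\le c\min\{\kappa^2/N,N^{1/5}\}$, there is a zero-sum game with condition number at most $\kappa$ and $O(M)$ actions in which this chain has mixing time at least $Ne^{cM}$.
\end{theorem}
\begin{proof}
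Use the construction of Section~\ref{sec:slow}, with $\alpha M$ replaced by $4\alpha M$ in the definitions of $\Omega$ and $w$. Call a state \emph{regular} if all ratios $x_a/\mu_a$ and $y_b/\nu_b$ are within $C'\varepsilon$ of $1$, where $C'$ is a large absolute constant. The increment of $w$ is
\[
\sqrt{\alpha/M}\,\omega^{1/2}(\varphi_{\rm new}-\varphi_{\rm old})\quad\mbox{or}\quad\ii\sqrt{\alpha/M}\,\omega^{1/2}(\psi_{\rm new}-\psi_{\rm old}),
\]
each with probability $1/2$. At a regular state with $\norm w\le3$, the old and new features are independent, with means $O(\varepsilon)$ and second moments $I+O(\varepsilon)$. The mean increment is computed as before. So the conclusions of Lemma~\ref{lem:step} hold at such states, and Lemma~\ref{lem:exit} holds for the chain stopped at its first irregular state. Rounding the two initial beliefs to multiples of $1/N$ changes $w^0$ by $O(M\sqrt\alpha)=O(\varepsilon)$, so $U(w^0)\le\rho$.

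It remains to check regularity. The coordinate $z_k^t$ is a convex combination of $z_k^0,p_k^0,\ldots,p_k^{t-1}$, plus a sum of martingale differences bounded by $3\alpha(1-\alpha)^{t-1-s}$ for $0\le s<t$. Up to the exit time from $\mathcal T$, the convex combination is $(1+O(\varepsilon))z_k^*$. By Azuma's inequality, the sum exceeds $M^{-2}$ in absolute value with probability at most $2\exp(-1/(18\alpha M^4))\le\alpha e^{-M}$. Since $z_k^*\ge c/M$, we have $M^{-2}=O(\varepsilon)z_k^*$.

A union bound over the $O(M)$ coordinates and the first $\lceil Ne^{cM}\rceil$ rounds now shows that, from each of the two initial states, the chain stays in the corresponding trap with probability at least $0.8$. The two traps are disjoint by~\eqref{eq:trap}. The two laws at the final time are therefore at distance at least $0.6$, and one of them is at distance more than $1/4$ from the stationary law.
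\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

Let $t\ge2t_0$ and $\gamma_s:=\alpha(1-\alpha)^{t-1-s}$. The vector $v^t:=S(z^t-z^*)$ satisfies
\[
v^t=(1-\alpha)^tv^0+\sum_{s<t}\gamma_sS(p^s-z^*)+W,\qquad\mbox{where}\quad W:=\sum_{s<t}\gamma_sS(\hat z^{s+1}-p^s).
\]
The term in $v^0$ and the terms with $s<t_0$ of the first sum together have sup-norm at most $2K(1-\alpha)^{t_0}\le1$. Hence
\[
\norm{v^t-W}_\infty\le1+B,\qquad\mbox{where}\quad B:=\textstyle\sum_{t_0\le s<t}2\gamma_s\sqrt{\kappa V_s}.
\]
We have $24\sqrt{\kappa V_s}\le144+\kappa V_s$, and $\kappa\le1/(16\alpha\kappa)$ when $c\le1/16$. So Jensen's inequality and Lemma~\ref{lem:V} give $\E e^{12B}\le C$.

By Azuma's inequality, $\Pr(|W_k|>1)\le2e^{-1/(8\alpha\kappa)}$ for each $k$. The assumption $\alpha\kappa^2\le c$ implies that $1/(\alpha\kappa)\ge\max\{K/c,(c\alpha)^{-1/2}\}$. For small $c$, the set $\mathcal B:=\{k:|W_k|>1\}$ therefore satisfies $\E z^*(\mathcal B)\le\alpha^2e^{-44K}$, and so
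\[
\Pr(z^*(\mathcal B)>\varpi)\le e^{-24K}.
\]
Suppose $z^*(\mathcal B)\le\varpi$. We have $|v_k^t|\le B+2$ off $\mathcal B$, and $|v_k^t|\le2K$ everywhere. Thus $|\ln\sum_kz_k^*e^{v_k^t}|\le B+3$ on each block, and $H(z^t)\le2B+5$. In the remaining case $H(z^t)\le4K$. Together these give $\E e^{6H(z^t)}\le C$.

Finally, $(e^{|u|}-1)^2\le u^2e^{2|u|}\le2e^{3|u|}(e^u-1-u)$ for all real $u$. By~\eqref{eq:V},
\[
\chi(z^t)^2\le2e^{3H(z^t)}V_t+\varpi e^{8K}.
\]
Lemma~\ref{lem:V} gives $\E V_t^2\le C\alpha^2\kappa^2$, and $\varpi e^{8K}\le\alpha^2$. The second claim now follows from Cauchy-Schwarz.\qed

\end{document}
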